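# Longest Common Subsequences of Random Strings Lie in a Narrow Band

Claude

*Autonomous unpublished manuscript*

### Curvature at equal lengths, displacement of the optimal paths, and an exact algorithm for almost all instances

**Abstract.** Let $X$ and $Y$ be independent, uniformly random strings of $N$ letters over a fixed alphabet of size $S\ge2$. We prove that, for large $N$ and with probability at least $1-e^{-N^{0.9}}$, every optimal alignment of $X$ and $Y$ stays within distance $N\exp(-(\ln N)^c)$ of the first bisector, for a constant $c>0$. For all but this fraction of instances, a Longest Common Subsequence (LCS) can therefore be computed exactly in time $O(N^2\exp(-(\ln N)^c))$. This is smaller than $N^2/(\ln N)^k$ for every $k$. The same holds for the edit distance. Both results follow from a quasi-polynomial lower bound on the departure of the passage time function from its supporting line at equal lengths. We do not obtain the conjectured displacement $N^{2/3}$, nor any saving by a power of $N$.

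## 1 Introduction

Let $X$ and $Y$ be strings whose letters are independent and uniform in an alphabet of fixed size $S\ge2$. Orient the bonds of the square lattice in the positive directions and give them weight $0$. Add a bond from $(i-1,j-1)$ to $(i,j)$, with weight $1$ if $X_i=Y_j$ and weight $\beta$ otherwise, where $\beta\in[0,1)$ is fixed. Let $L(u,v)$ be the largest weight of a directed path from $u$ to $v$, and put $L_{ij}=L((0,0),(i,j))$. For $\beta=0$ this is the LCS length of the two prefixes. By superadditivity the passage time function
$$\gamma(x,y)=\lim_{N\to\infty}N^{-1}E\,L_{\lfloor xN\rfloor,\lfloor yN\rfloor}$$
exists. It is symmetric, concave, homogeneous and Lipschitz. We write
$$\gamma_S=\gamma(1,1),\qquad \ell(x,y)=\gamma_S\frac{x+y}2,\qquad \chi=\ell-\gamma\ge0,\qquad \chi(s)=\chi(s,1).$$

Boutet de Monvel [1] measured the displacement $i-j$ along the optimal paths and found the scaling $N^{2/3}$ predicted by Hwa and Lässig [2]. He also remarked that no algorithm was known to be significantly faster than dynamic programming, even for random strings. The two matters are related, since a bound on the displacement allows most of the table to be ignored.

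Such a bound calls for strict concavity of $\gamma$, as in the work of Newman and Piza [3]. The Bernoulli Matching model has an explicit, strictly concave $\gamma$ between its two transitions [1,4]. For random strings, Houdré and Matzinger [5] confined the optimal paths to a fixed cone. They obtained a band of width $o(N)$ under the assumption of strict concavity. Recent preprints announce strict convexity for planar first passage percolation with exponential weights [6] and differentiability for the corner growth model [7]. These concern independent weights, and we use nothing from them.

On the algorithmic side, the method of Masek and Paterson [8] saves logarithmic factors. In the worst case, saving a power of $N$ would refute the Strong Exponential Time Hypothesis [9,10], and saving every power of $\ln N$ would already imply new circuit lower bounds [11]. Mao and Rubinstein [12] go beyond logarithmic savings for all inputs, but for approximate solutions.

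We prove the following results. Constants depend only on $S$ and $\beta$.

**Theorem 1.** *There is $C$ such that $\chi(1+\epsilon)\ge\exp(-(\ln 1/\epsilon)^C)$ for all sufficiently small $\epsilon>0$.*

**Theorem 2.** *There is $c>0$ such that, for large $N$ and with probability at least $1-e^{-N^{0.9}}$, every optimal path from $(0,0)$ to $(N,N)$ lies in the band $|i-j|\le N\exp(-(\ln N)^c)$. On this event, dynamic programming restricted to the band finds $L_{NN}$ and an optimal path exactly. It uses $O(N^2\exp(-(\ln N)^c))$ arithmetic operations.*

The proof is by contradiction. If $\gamma$ is nearly flat, there is a network of nearly optimal paths in two directions. Where these paths are straight, they produce a finer network with a much smaller defect of optimality. The difficulty is to carry this gain across the scales at which they are not straight.

For this we show that in a network the response to a modification of $Y$ is bounded by a function of $Y$ alone (section 3). This bound is inherited by all subpaths. Insertions and deletions of letters then let us rebuild the network at a much smaller scale (section 4). Straight pieces are found by comparing three replicas (section 5). The defect eventually becomes smaller than one, which is impossible (section 6).

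The exchange of crossing paths and the martingale of slopes are standard tools. The idea that coexisting phases must respond equally to the disorder goes back to Aizenman and Wehr [13].

We close this introduction with the meaning of $\beta$ for sequence alignment. The usual edit distance of two strings of length $N$ is $2N-2L_{NN}$ with $\beta=1/2$. More generally, the Needleman–Wunsch score with reduced gap parameter $e\ge0$ considered in [1] corresponds to $\beta=2e/(1+2e)$.

## 2 The passage time function

### 2.1 Elementary properties

We call $i$ the column and $j$ the row of the point $(i,j)$. Slopes are measured in columns per row. For a path $\pi$ from $u$ to $v$ we use the following notation.

- $W(\pi)$ is its weight, and $L(u,v)-W(\pi)$ is its *loss*. A *geodesic* is a path of zero loss.
- $\pi(j)$ is the column at which it first reaches row $j$, and $\pi[j,j']$ is its part between two such first visits.
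- Its *defect* towards a point $z\ge v$ is $d_z(\pi)=L(u,z)-W(\pi)-L(v,z)$.

The defect is additive under concatenation, and it is at least the loss. The lattice is planar, so paths which change order share a vertex and can be exchanged there. In particular there is a leftmost geodesic between two points. Its subpaths are leftmost, so two leftmost geodesics coincide between any two common vertices.

**Lemma 1.** *(i) With $m=i+j+2$, we have $0\le\gamma(i,j)-EL_{ij}\le C\sqrt{m\ln m}$.*

*(ii) There is $\gamma'<\gamma_S$ such that $\gamma(x,y)\le\gamma'(x+y)/2+C(\min(x,y)-\gamma(x,y))$.*

*Proof.* (i) This is Alexander's bound [14], for which we give a short argument. The first inequality is superadditivity. Geodesics from $(0,0)$ to $(i+1,j)$ and from $(1,0)$ to $(i,j)$ meet, so $EL_{ij}$ is concave in $i$.

Cut a geodesic from the origin to $(ki,kj)$ at the rows $j,2j,\dots$. There are at most $(3i+3)^k$ choices for the cuts. For each choice, the sum of the $k$ passage times has mean at most $kEL_{ij}$, and it changes by at most $1$ when a letter is changed. By McDiarmid's bounded differences inequality [15], the expected maximum is at most $kEL_{ij}+Ck\sqrt{m\ln m}$. Let $k\to\infty$.

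(ii) A fixed word of length $m$ is a subsequence of $m'$ random letters with probability $P(\mathrm{Bin}(m',1/S)\ge m)$. A union bound over the nearly complete subsequences of the shorter string gives $\gamma(x,y)<\min(x,y)$ when $1/S<x/y<S$. So wherever $\gamma=\min$, we have $\gamma\le(x+y)/(1+S)$. By compactness it remains to see that $\gamma_S>2/(1+S)$.

For $S=2$ we have $\gamma_2>0.78$ [16]. For $S\ge3$, read letters alternately from the two strings until some letter has appeared in both, and repeat. Each letter after the first ends a round with probability at least $1/S$, and sometimes at least $2/S$. So a round gives one match and uses fewer than $1+S$ letters on average. ∎

**Lemma 2.** *Let $\alpha$ be a path from $u$ to $v$. Let $\alpha_1,\alpha_2$ extend it to points $z_1,z_2$ of a common later row. For every $z$ between $z_1$ and $z_2$, the defect $d_z(\alpha)$ is at most the larger of the losses of $\alpha_1$ and $\alpha_2$. In particular $d_z(\alpha)\le d_{z_1}(\alpha)+d_{z_2}(\alpha)$.*

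*Proof.* A geodesic from $u$ to $z$ meets some $\alpha_k$ at or after $v$. Exchanging the two paths there gives $L(u,z_k)+L(v,z)\ge L(u,z)+W(\alpha_k)-W(\alpha)$. For the last statement, extend $\alpha$ by geodesics. ∎

### 2.2 Scales and averages

Let $\lambda$ be a large multiple of $80$, and put
$$R=\lambda^{1000},\quad\epsilon=R^{-\lambda},\quad\eta=R^{-1/10},\quad\theta=R^{-20},$$
$$\Lambda=\epsilon^{-10000},\quad B=R^{3000},\quad\nu=\lfloor\ln1/\epsilon\rfloor,\quad n=\Lambda^{5B\nu/4}.$$
Thus $\ln n\le\lambda^C$, while $1/\epsilon$ exceeds every fixed power of $\lambda$. A *scale* is a power of $R$, and $o(1)$ refers to $\lambda\to\infty$. We shall prove that
$$\chi(1+\epsilon)>1/n.\tag{1}$$

An event is *negligible* if its probability is at most $n^{-5}$. By Lemma 1 and bounded differences, outside a negligible event,
$$|L(u,v)-\gamma(v-u)|\le C\sqrt{|v-u|}\,\ln n\quad\text{for all }u\le v\text{ in }[-n^2,n^2]^2.\tag{2}$$

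**Lemma 3.** *Let $I$ be an interval of rows, let $M=|I|/w\ge1/\epsilon$, and let $R^{-80}\le\zeta\le\eta$. Consider at most $\exp(\zeta^3M)$ sums $\sum_{j\in I}F_j$ with $0\le F_j\le1$. Suppose that each sum is a function of $O(M)$ independent blocks of variables, each affecting $O(w)$ terms. Then, with probability at least $1-\exp(-\epsilon^{-1/2})$, all the sums are within $\zeta|I|$ of their means.*

*Proof.* By bounded differences each sum fails with probability at most $2\exp(-\zeta^2M/C)$. ∎

We use Lemma 3 in the following way, which we call *averaging along a path*. Cut $I$ into runs of length $Rw$. Suppose that a path has slopes bounded above and below, and that on most runs it is close to a line of slope $s$. Record one such line per run, with its offset rounded to a precision between $\epsilon^4w$ and $w$.

There are at most $n^C\epsilon^{-CM/R}$ possible records. We may also record a union of intervals of length at least $Rw$, rounded to multiples of $w$. The total count stays below $\exp(\eta^3M)$.

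Now let $F_j$ depend on the letters within $O(w)$ of the recorded point in row $j$. Lemma 3 says that the sum of $F_j$ over the recorded rows is within $O(\eta|I|)$ of the mean computed for a fixed record. This holds although the path itself depends on the strings. The same argument applies conditionally on $Y$, and then $F_j$ may depend on all of $Y$.

We apply Lemma 3 to at most $n^C$ choices of intervals and parameters. Outside a negligible event, all these applications are valid simultaneously.

## 3 Networks of nearly optimal paths

### 3.1 Definition

Fix two slopes $s_\pm=\sigma\pm\delta$, and put $h_w=\delta w/R^8$. A *$\pm$ lane of scale $w$ based at $(x,j)$* is a path $\pi$ over the rows $[j,j+2w]$ such that
$$|\pi(j+t)-x-s_\pm t|\le h_w\qquad(0\le t\le 2w).$$
The *cost* of a path over these rows is the maximum of $d_z(\pi)$ over its *targets*. These are the points $z$ of row $j+100w$ whose column is within $10\delta w$ of $\pi(j)+100\sigma w$.

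We call $(K,\sigma,\delta,\tau)$ a *network* if the following holds for both signs and for every scale $w$ between $K$ and $K^+=\epsilon^{-260}K$: a lane of cost at most $\tau$ based at a given point exists with probability at least $1-\lambda^{-10}$. This is a deterministic property of the four parameters. We always require that $K$ is a scale, that $\sigma,\delta\in\epsilon^4\mathbb Z$, and that
$$n^{0.19}\le K\le n,\quad\delta\ge\epsilon^3,\quad C_0^{-1}\le s_\pm\le C_0,\quad\chi(\sigma)\le n^{-0.04},\quad\tau\le n^{-0.1}K,\tag{3}$$
where $C_0=10/\gamma_S$.

**Lemma 4.** *If (1) fails, then $(n,1,\epsilon/2,n^{0.55})$ is a network.*

*Proof.* By symmetry and convexity, $\chi(s)\le1/n$ for $|s-1|\le\epsilon/2$. Join by geodesics the lattice points nearest to the central line of a lane, in rows $h_w/10$ apart. The result is a lane. All directions involved in its cost lie in the above range, up to rounding. By (2) the cost is at most $\epsilon^{-C}\sqrt n\ln n\le n^{0.55}$. ∎

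We record a consequence of (2) and (3). Put $\rho=\chi(\sigma)+n^{-0.05}$. Comparison with its central target shows that a lane of scale $K$ and cost at most $\tau$, from $u$ to $v$, has weight at least $\ell(v-u)-C\rho K$. The same bound then holds for its subpaths, and it survives replacing a subpath by a geodesic. If such a path is cut into at most $\Lambda^{3B}=n^{o(1)}$ pieces with displacements $v_m$, then (2) gives
$$\sum_m\chi(v_m)\le C\rho K.\tag{4}$$
Since $\chi\ge\ell-\min$, the displacement $(x,y)$ of any subpath satisfies
$$\max(x,y)\le(4/\gamma_S)\min(x,y)+C\rho K.\tag{5}$$
In particular its slopes lie in $[C_0^{-1},C_0]$ at all scales above $K\Lambda^{-3B}$.

### 3.2 The response to a modification of one string

Fix a network and put $H=\epsilon^{-255}K$. A *probe at row $j$* consists of two things.

- A modification $Y\to Y^*$ near row $j$, independent of $X$. It may use auxiliary random letters. If it changes the length of the string, the upper part of the lattice stays fixed and the lower part is translated, together with all points marked on it.
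- An integer $|a|\le K$, which determines the two points
$$y_-=(\lfloor\sigma j\rfloor-\lfloor\sigma(K^++H)\rfloor,\ j-K^+-H+a),$$
$$y_+=(\lfloor\sigma j\rfloor+\lfloor\sigma(99K^++H)\rfloor,\ j+99K^++H).$$

Write $L^*$ for passage times after the modification, and put $G=L^*(y_-,y_+)-L(y_-,y_+)$. Let $g$ be the median of $G$ over $X$, taking the midpoint of the interval of medians. Then $g$ does not depend on $X$, and reversing the probe changes its sign.

Let $\pi$ be a path from $u$ to $v$ which spans the modified rows. We say that it *passes* the probe *with slack $t$* if
$$L^*(u,v)\le W(\pi)+g+t.$$
This property is inherited by every subpath spanning the modified rows, and by every geodesic with the same endpoints.

**Lemma 5.** *Let $m$ be a probability measure on a finite set of probes which modify rows inside $[K/4,7K/4]$. With probability at least $1-\lambda^{-8}$, there is a set of probes of measure at most $\epsilon^{250}$ with the following property. For every lane $\pi$ of given sign and scale $K$, based at the origin and of cost at most $\tau$, the path $\pi[K/4,7K/4]$ passes all the other probes with slack $\lambda^2\tau$.*

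*Proof.* **Connecting a lane.** Consider a base point $(x,0)$ with $|x|\le H$. Call it *connected* if, for every lane $\pi$ as above based there and every probe, some path from $y_-$ to $y_+$ of loss at most $\lambda^2\tau$ contains $\pi[K/4,7K/4]$. We show that this has probability $1-O(\lambda^{-9})$.

Let the *axis* be the line of slope $\sigma$ which meets the central line of the lane in row $K/8$. The argument for (5) shows that a geodesic from $y_-$ to $y_+$ visits the rows $-K^+$ and $99K^+$ within $CH$ of the axis.

Suppose that we have points $p_-,p_+$ in the rows $-w$ and $99w$, within $\delta w/10$ of the axis. Let $P$ be the point of the axis in row $-w/R$. Take two lanes over $[-w,w]$, of opposite signs and of cost at most $\tau$, whose central lines cross at $P$. The point $p_+$ is a target of both, and $p_-$ lies between them.

A geodesic from $p_-$ to $p_+$ either meets one of these lanes before the row of $P$, or is still between them in that row. In the first case we follow the lane. In both cases we reach a point within $h_w+1$ of $P$, with defect at most $\tau$ towards $p_+$.

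From there we repeat the operation with the point of the axis in row $99w/R$. At a total loss of $2\tau$, we have the same situation at scale $w/R$. We descend in this way from $K^+$, and at the last step we aim at the rows $0$ and $100K$.

Finally take a lane of scale $K$ and cost at most $\tau$, of sign opposite to that of $\pi$, whose central line meets the axis in row $K/8$. The last geodesic starts between this lane and $\pi$, so it meets one of them no later than their crossing. We can therefore join $\pi$ before row $K/4$ and follow it to its end, at a further loss of at most $2\tau$. We used $O(\lambda)$ lanes, none of which depends on $\pi$ or on the probe. The total loss is $O(\lambda\tau)$.

**Comparing many lanes.** Condition on $Y$ and the auxiliary letters. Let $E_x$ be the set of probes failed by some lane as above based at $(x,0)$. Put $m_x=m(\cdot\mid E_x)$ if $m(E_x)>\epsilon^{250}$, and $m_x=0$ otherwise. This measure depends only on the letters of $X$ within $CK$ of $x$.

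We can thus choose $\epsilon^{-251}$ base points with $|x|\le H$ for which the $m_x$ are independent and identically distributed. Let $\hat m$ be their average, $\bar m$ their expectation, and $p$ the mass of $\bar m$. Their densities with respect to $m$ are at most $\epsilon^{-250}$, so the Cauchy–Schwarz inequality gives $E\|\hat m-\bar m\|_1\le\sqrt\epsilon$.

Let $E^*$ be the set of probes with $G>g$. Since $g$ is a median, $E\,\bar m(E^*)\le p/2$. On the other hand, if $(x,0)$ is connected, then $E_x\subset E^*$: we may reroute the lane inside the connecting path. Hence
$$p-P(\text{not connected})\le E\,\hat m(E^*)\le p/2+\sqrt\epsilon,$$
where the conditional probability is averaged over the base points. Taking expectations gives $Ep=O(\lambda^{-9})$. ∎

Probes of $X$ at column $i$ are defined in the same way. We take $j=\lfloor i/\sigma\rfloor$, shift $y_-$ by $a$ horizontally, and take the median over $Y$. Lemma 5 holds for them with the same proof, the base points being translated vertically.

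### 3.3 The cost cannot be too small

**Lemma 6.** *For large $\lambda$, there is no network with $\lambda^2\tau\le1$.*

*Proof.* Fix a small constant $\zeta>0$, and then a large constant $k$. Cut the rows $[K/2,3K/2]$ into groups of $k$, discarding the remainder. Use the probes which replace the letters of group $b$ by a word $V$, with $a=0$. Write $g(b,V)$ for their medians.

By Lemma 5, with probability $1-o(1)$ there is a lane which, in all but $o(K)$ groups, passes all $S^k$ probes with slack $1$. Suppose that it uses $m_b$ columns in group $b$. Let $W$ be its weight over all the groups, and put $T=\sum_b(m_b+k)$. We know that $W\ge\gamma_ST/2-o(K)$.

Let $V_b$ consist of the first $\min(m_b,k)$ letters of $X$ in those columns, padded with fresh random letters. After this replacement the group can be crossed with weight $\min(m_b,k)$. Hence
$$\sum_b\min(m_b,k)\le W+\sum_bg(b,V_b)+K/k+o(K).$$

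There are at most $\exp(CK\ln k/k)$ possible sequences of columns. For each of them, the $V_b$ are independent uniform words, independent of $Y$. Moreover $g(b,V)$ changes by at most $1$ when a letter of $V$ is changed. Let $\bar g(b)$ be its average over $V$. For large $k$, bounded differences and a union bound give, with probability $1-o(1)$,
$$\sum_bg(b,V_b)\le\sum_b\bar g(b)+\zeta K,\qquad W\le\sum_b\gamma(m_b,k)+\zeta K.$$

Exchanging the old and the new word shows that $E\bar g(b)=0$. As $|\bar g(b)|\le k$, we have $\sum_b\bar g(b)\le\zeta K$ with probability at least $\zeta/2$. So with positive probability all these bounds hold, and then
$$\sum_b\big(\min(m_b,k)-\gamma(m_b,k)\big)\le4\zeta K.$$
Lemma 1(ii) now gives $W\le\gamma'T/2+C\zeta K$. For small $\zeta$ this contradicts the lower bound on $W$. ∎

## 4 A cavity argument

We now show that two straight paths which pass suitable probes generate a new network of much smaller cost.

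### 4.1 Inserting and deleting letters

For each row $j$, extend $(Y_{j+m})_{m\le0}$ by fresh letters to a doubly infinite string $U$. Let $Y^{j,l}$ agree with $Y$ above row $j$, and have the letters $U_{m+l}$ at the positions $j+m$, $m\le0$. This inserts $l$ letters if $l>0$, and deletes $|l|$ letters if $l<0$. Shifting $U$ in this way preserves the law of the pair $(U,Y_{>j})$.

Let $D$ be a scale. Denote by $\mathcal P_j(D)$ the set of probes $(l,a)$ with modification $Y\to Y^{j,l}$, where $l$ and $a$ are multiples of $\epsilon^{106}D$ of absolute value at most $\epsilon^6D$. Their medians are defined using some earlier network. The reverse of the probe $(l,0)$ is the probe $(-l,-l)$ of the shifted string.

Fix new slopes $s_\pm=\sigma\pm\delta$ and a slack $\tau$. For each of the $100\lambda$ scales $d\in[\epsilon^{106}D,\epsilon^6D)$, let $w(d)$ be the scale in $[R^2d/\delta,R^3d/\delta)$. With $w=w(d)$, a *$\pm$ test path* at row $j$ is a path over $[j-w,j+w]$ which

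- stays within $h_w$ of a prescribed line of slope $s_\pm$, and
- passes with slack $\tau$ all probes of $\mathcal P_j(D)$ with $|l|\le Rd$.

The line is prescribed by a lattice point of row $j$. We make three definitions, none of which involves $X$.

- Row $j$ is *good* if, for every $d$ and both signs, a test path exists with probability at least $1-\sqrt\eta$ over $X$.
- Row $j$ is *$d$-recurrent* if it is good for two strings $Y^{j,l_+}$ and $Y^{j,l_-}$, where $l_\pm\in\epsilon^{106}D\,\mathbb Z$ and $d\le\pm l_\pm\le Rd$.
- Row $j$ is *stuck* if, for some choice of the parameters, it is good but not $d$-recurrent for any $d$.

In our application there are at most $\epsilon^{-15}$ choices of the parameters, including the earlier network. We claim that
$$P(j\text{ is stuck})\le\epsilon^{80}.\tag{6}$$
Fix the parameters, and consider the shifts $l\in\epsilon^{106}D\,\mathbb Z$ for which $j$ is stuck. In an interval of length $Rd$, each of them is within $d$ of the smallest or of the largest, for otherwise it would be $d$-recurrent. By induction on $d$, an interval of length $\epsilon^6D$ contains at most $2^{100\lambda+1}$ of them. Stationarity gives (6).

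### 4.2 Rebuilding a network

Let $I$ be an interval of rows with $D/C\le|I|\le CD$, and put $K'=\epsilon^{9980}D$. A row $j$ is *regular* for a path $\pi$ and a slope $s$ if
$$|\pi(j')-\pi(j)-s(j'-j)|\le\theta\delta\max(|j'-j|,K')\quad\text{for all }j'\in I.$$
The path is *straight* on $I$ if all but $\theta|I|$ rows are regular. On a run containing a regular row, and on the adjacent runs, the path is within $o(h_w)$ of a line. So we may average along it at every scale $w$ between $K'$ and $\epsilon^2D$. Rows within $\epsilon D$ of the ends of $I$ will be absorbed in the error terms.

**Proposition 7.** *Outside a negligible event the following holds. Let $\pi_+,\pi_-$ be geodesics for $Y$ and two fixed random strings independent of $Y$. Suppose that they have slopes in $[C_0^{-1},C_0]$ at scales above $K'$, and are straight on $I$ with slopes $s_\pm$. Suppose that all but $\theta|I|$ rows $j$ are not stuck and are such that both $\pi_\pm[j-\epsilon D,j+\epsilon D]$ pass all of $\mathcal P_j(D)$ with slack $\tau$. Put $\tau'=\epsilon^{8500}\tau$, and assume (3) for $(K',\sigma,\delta,\tau')$. Then:*

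*(a) $(K',\sigma,\delta,\tau')$ is a network.*

*(b) Fix in advance at most $2B$ scales $D'\le K'$. All but $o(|I|)$ rows of $I$ are covered by disjoint intervals of length $K'$ with the following property. At all but a fraction $\epsilon^{40}$ of the rows $j$ of such an interval, both $\pi_\pm[j-\epsilon D',j+\epsilon D']$ pass all of $\mathcal P_j(D')$ for every $D'$. Here the probes refer to the new network and the slack is $\lambda^2\tau'$.*

*Proof.* **Step 1: most rows are recurrent.** Condition on $Y$ and the auxiliary letters. The paths $\pi_\pm$ supply test paths at all but $O(\theta|I|)$ rows. Averaging along them shows that the conditional probability of having no test path has mean $O(\eta)$ over $I$. So all but $O(\lambda\sqrt\eta|I|)$ rows are good, and all but $o(|I|)$ are $d$-recurrent for some $d$.

Put $\kappa=R^{-1/100}$. For $w=w(d)$, cut $I$ into intervals of length $w/R^5$. Keep an interval if a fraction at least $\kappa$ of the preceding $w/R^4$ rows are $d$-recurrent. Let $A(d)$ be the union of the intervals kept.

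The $d$-recurrent rows outside $A(d)$ have density $O(\kappa)$. To see this, consider the last such row in each window of length $w/R^4$. Therefore the sets $A(d)$ of size at least $\kappa|I|$ cover all but $o(|I|)$ rows. Fix one of them.

**Step 2: a double crossing.** Put $w_0=w/R^6$. We claim that $\pi_\pm[j',j'+2w_0]$ has cost at most $2\tau$ for all but $O(\sqrt\eta|I|)$ rows $j'\in A(d)$.

Consider $\pi_+$. Let $j$ be one of the $d$-recurrent rows counted for $j'$, and put $l=l_+$ and $\pi=\pi_+[j-w,j+w]$. Suppose that $j$ is regular and that $\pi$ passes the probe $(l,0)$. Suppose also that $Y^{j,l}$ has a $-$ test path $\pi^*$ whose line, in row $j$, lies
$$x=2\delta(j'-j+3w_0)$$
columns to the right of the recorded line of $\pi$.

Above row $j$ the two lattices agree, and the two paths cross near row $j'+3w_0$. Below the inserted rows the lattices also agree. At the top of this lower part, $\pi^*$ is to the left of $\pi$, because $s_-l\gg x+h_w$. A further $w/2$ rows down it is to the right of $\pi$, because $\delta w\gg s_-l$. So the paths cross there too.

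Exchange their middle parts. We obtain a path $\alpha^*$ for $Y^{j,l}$ with the endpoints of $\pi$, and a path $\alpha$ for $Y$ with the endpoints $u^*,v^*$ of $\pi^*$. The probe and its reverse give
$$W(\alpha^*)\le W(\pi)+g+\tau,\qquad L(u^*,v^*)\le W(\pi^*)-g+\tau.$$
Since $W(\alpha)+W(\alpha^*)=W(\pi)+W(\pi^*)$, the loss of $\alpha$ is at most $2\tau$.

Both $\pi$ and $\alpha$ contain $\pi[j',j'+2w_0]$, and they pass on opposite sides of its targets. Lemma 2 bounds its cost by $2\tau$. For $\pi_-$ we use $l_-$ and a $+$ test path lying $x$ columns to the left. The two crossings occur in the same way.

For each $j'$, average over the available rows $j$. The test path is missing with conditional probability at most $\sqrt\eta$. Averaging along $\pi_\pm$ bounds the resulting number of bad rows $j'$ by $O(\sqrt\eta|I|)$. Rows $j$ which are irregular or fail a probe contribute $O(\theta|I|/\kappa)$. This proves the claim.

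**Step 3: one change of scale.** Put $w_k=w_0R^{-k}$ and $\tau_k=2\tau R^{-0.9k}$. Let $p_k^\pm$ be the probability that there is no $\pm$ lane of scale $w_k$ and cost at most $\tau_k$ at a given base point. Call a row $j$ *cheap at level $k$* for $\pi_\pm$ if $\pi_\pm[j,j+2w_k]$ has cost at most $\tau_k$.

Let $j$ be regular and cheap at level $k$ for $\pi_+$. For $j'\in[j+w_k/2,j+3w_k/2)$, consider the $-$ lanes over $[j,j+2w_k]$ whose central line crosses the recorded line in row $j'+3w_{k+1}$. Choose one of cost at most $\tau_k$, if possible, by a translation invariant rule. Let $z_1,z_2$ be its extreme targets.

Call $j'$ *spoiled* if there is no such lane, or if $d_{z_1}+d_{z_2}$ exceeds $\tau_{k+1}/2$ on its part over $[j',j'+100w_{k+1}]$. The total of $d_{z_1}+d_{z_2}$ along the lane is at most $2\tau_k$, and the law of its distribution over the rows does not depend on $j'$. So for a fixed record the expected fraction of spoiled rows is at most $p_k^-+C\eta$.

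The point $z$ of row $j+100w_k$ in direction $\sigma$ is a target of all these lanes and of $\pi_+[j,j+2w_k]$. For all but a fraction $C\eta$ of the rows $j'$, the defect $d_z$ of $\pi_+[j',j'+100w_{k+1}]$ is at most $\tau_{k+1}/2$.

Suppose that such a row is not spoiled. We may extend $\pi_+[j',j'+2w_{k+1}]$ either along $\pi_+$ or by turning onto the lane. By the last part of Lemma 2, both extensions have defect at most $\tau_{k+1}$ towards $z$, hence loss at most $\tau_{k+1}$. By the first part, $j'$ is cheap at level $k+1$. The same holds with the signs exchanged.

**Step 4: iteration.** Put $A_0^\pm=A(d)$. Let $a_k^\pm|I|$ be the size of $A_k^\pm$, and let $b_k^\pm|I|$ be the number of its rows which are not cheap at level $k$.

Choose a residue class modulo $w_k$ which contains at least its share of the regular cheap rows of $A_k^\pm$. Let $A_{k+1}^\pm$ be the union of the intervals $[j+w_k/2,j+3w_k/2)$ over these rows $j$. Each $A_k^\pm$ is then a union of intervals of length at least $Rw_k$, so we may average over it. We get
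$$p_k^\pm a_k^\pm\le b_k^\pm+C\eta,\qquad b_{k+1}^\pm\le p_k^\mp a_k^\pm+C\eta,\qquad a_{k+1}^\pm\ge a_k^\pm-b_k^\pm-C\eta.$$
The first inequality holds because cheap regular rows supply lanes. The second follows from Step 3, by counting spoiled rows for all members of the residue class in $A_k^\pm$.

Put $r_k=\max_\pm b_k^\pm/a_k^\pm$. As long as $a_k^\pm\ge\kappa/2$, we have
$$r_{k+1}\le\frac{r_k+C\eta/\kappa}{1-r_k-C\eta/\kappa},\qquad r_0\le C\sqrt\eta/\kappa=C\lambda^{-40}.$$
There are $O(\lambda)$ levels down to the scale $K'$. By induction, $r_k$ and $p_k^\pm$ remain $O(\lambda^{-40})$, and $a_k^\pm\ge a_0^\pm(1-O(\lambda^{-39}))$. Since $w_0\ge\epsilon^{107}D$, we have $\tau_k\le\tau'$ whenever $w_k\le\epsilon^{-260}K'$. This proves (a).

The sets $A_k^\pm$ stay within $3w_0$ of $A(d)$. Summing over $d$, we see that both $\pi_\pm[j,j+2K']$ are lanes of cost at most $\tau'$ for all but $o(|I|)$ rows $j$.

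Apply Lemma 5 to the new network. Take for $m$ the uniform choice of a scale $D'$, of a row in the middle half of the lane, and of a probe there. Let $F_j$ indicate that its conclusion fails at the recorded point of row $j$. Conditionally on $Y$ and the auxiliary letters, we average $F_j$ along the path. The conditional means depend only on rows within $C\epsilon^{-260}K'$ of $j$, so Lemma 3 applies to their sum as well. Hence $\sum_jF_j=o(|I|)$.

Choose a residue class modulo $K'$ in which almost all rows are acceptable for both paths, and take the middle halves of the corresponding lanes. Since $2B|\mathcal P_j(D')|\epsilon^{250}\le\epsilon^{40}/2$, this proves (b). ∎

## 5 The displacement of three replicas

It remains to find straight paths. Let $X,X',Y,Y'$ be independent. Consider

- a leftmost geodesic $\pi_1$ for $(X,Y)$;
- a path $\pi_2$, determined by $(X',Y)$, which spans the rows of $\pi_1$;
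- a path $\pi_3$, determined by $(X,Y')$, which spans the columns of $\pi_1$.

Let $r(i)$ be the row in which $\pi_3$ first reaches column $i$, and put
$$\Phi(j)=\big(\pi_1(j)-\pi_2(j),\ r(\pi_1(j))-j\big).$$
The next result says that the three paths cannot keep bending together.

**Proposition 8.** *Outside a negligible event the following holds. Let $J$ be an interval whose length is a scale, and put $b=|J|/\Lambda$. Suppose that the three paths have slopes in $[C_0^{-1},C_0]$ at scales above $b$. Let $\Delta=(\Delta',\Delta'')$ be the mean slope of $\Phi$ on $J$. Suppose that the slopes of $\Phi$ on the $\Lambda$ subintervals of length $b$ differ from $\Delta$ by at most $R^{-640}\delta_*$ on average, where $\epsilon^3\le\delta_*\le C$.*

*Then all but a fraction $o(1)$ of the subintervals $I$ of length $D=\epsilon^{12}|J|$ admit a slope $s$ such that:*

- *$\pi_1$ and $\pi_2$ are straight on $I$ with slopes $s$ and $s-\Delta'$;*
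- *with rows and columns exchanged, $\pi_1$ and $\pi_3$ are straight on the corresponding columns, with slopes $1/s$ and $(1+\Delta'')/s$.*

*Straightness holds with any $\delta\ge\delta_*/\lambda$, also after rounding the slopes to multiples of $2\epsilon^4$.*

*Proof.* Put $T=R^{80}$. Let $a$ range over the numbers $\epsilon^2|J|T^{-m}$, $m\ge0$, down to $\epsilon^{-4}b$. Put $w=6Ta$ and $h=\delta_*a/T$.

**The shapes of $\pi_1$ are typical.** Let $\psi$ be a function on $[0,w]$. Define $q_h(\psi;Y,j)$ as the probability over $X$ that no leftmost geodesic $\pi$ over $[j,j+w]$ satisfies $|\pi(j+t)-\psi(t)|\le h$ throughout. Let $q_h(\psi)$ be its mean over $Y$. Put $\psi_j(t)=\pi_1(j+t)-\pi_1(j)$.

Cut $J$ into runs of length $T^4w$, and round $\Delta$ and $\delta_*$ to multiples of $\epsilon^4$. On all but a fraction $O(T^{-2})$ of the runs, $\Phi(j)-\Delta j$ oscillates by at most $h$. On such a run, $\pi_1$ is within $Ch$ of each of the curves
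$$j\mapsto\pi_2(j)+\Delta'j+x,\qquad j\mapsto\pi_3((1+\Delta'')j+y),$$
for suitable $x,y\in h\mathbb Z$. In each family, the number of choices of runs and offsets is at most $\exp(T^{-3}|J|/w)$.

The first family does not depend on $X$, and $\pi_1$ supplies leftmost geodesics along one of its members. Lemma 3, applied conditionally on $(X',Y)$ with $\zeta=1/T$, shows that $q_{Ch}(\psi_j;Y,j)$ has average $O(1/T)$ over $j\in J$.

After enlarging $C$, the same bound holds for the shapes of the nearby member of the second family. That family does not depend on $Y$, and $q_h(\psi;Y,j)$ depends only on the rows $[j,j+w]$. Apply Lemma 3 conditionally on $(X,Y')$, and enlarge $C$ again. We find that $q_{Ch}(\psi_j)$ has average $O(1/T)$. So $q_{Ch}(\psi_j)<1/2$ for all but a fraction $O(1/T)$ of the rows.

**Typical shapes are ordered.** Suppose that $q_{Ch}(\psi)$ and $q_{Ch}(\psi')$ are both less than $1/2$. For any horizontal translation, both shapes are followed by leftmost geodesics in some common environment. Two leftmost geodesics cannot change order twice.

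Hence, for $t_1<t_2<t_3$, the value of $\psi-\psi'$ at $t_2$ lies between its values at $t_1$ and $t_3$, up to $O(h)$. It follows that $\psi-\psi'$ is within $O(h)$ of a monotone function, namely its running maximum or minimum.

Apply this to $\psi_j$ and $\psi_{j+a}$. Put $s_a(t)=(\pi_1(t+a)-\pi_1(t))/a$ and $e=\delta_*/T$. For all but a fraction $O(1/T)$ of the rows $j$, the function $s_a$ is within $O(e)$ of a monotone function on $[j-3Ta,j+3Ta]$.

**Contraction.** Let $O_a(j)$ be the oscillation of $s_a$ on $[j-Ta,j+Ta]$, and put $G_a(j)=|s_a(j+a)-s_a(j-2a)|$. The two slopes in $G_{Ta}(j)$ are averages of $s_a$ on either side of this window. Monotonicity therefore gives
$$O_a(j)\le G_{Ta}(j)+Ce.$$
Over a window of length $Ta/2$, the increments of a monotone function across $3a$ rows average $O(1/T)$ times its oscillation. By Markov's inequality,
$$G_a(j)\le T^{-1/2}O_a(j)+Ce$$
outside a further fraction $O(T^{-1/2})$ of the rows.

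Both inequalities hold for every $a$, outside a fraction $O(\lambda R^{-40})$ of the rows. For the remaining rows we start from $G_{\epsilon^2|J|}\le C$ and obtain $O_a(j)\le Ce$ for all $a\le D$. Consequently $|s_a(t)-s_D(j)|\le C\lambda e$ whenever $a\le D$ and $|t-j|\le Ta$.

Expand $|j'-j|$ in base $T$, and travel from $j$ to $j'$ using the smallest steps first. For $|j'-j|\le D$ this gives
$$|\pi_1(j')-\pi_1(j)-s_D(j)(j'-j)|\le C\lambda e|j'-j|+C\epsilon^{-4}b.$$
Also $s_D$ varies by at most $Ce$ on an interval $I$ containing such a row.

By the Hardy–Littlewood maximal inequality, outside a fraction $O(R^{-320})$ of the rows $j$,
$$|\Phi(j')-\Phi(j)-\Delta(j'-j)|\le R^{-320}\delta_*|j'-j|+Cb\qquad(j'\in J).$$
Here $K'=\epsilon^{-8}b$, so a row satisfying both estimates is regular for $\pi_1$ and $\pi_2$. The columns within $Cb$ of $\pi_1(j)$ are then regular for $\pi_1$ and $\pi_3$. Markov's inequality over the intervals $I$ completes the proof. ∎

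## 6 Iteration over the scales

**Proposition 9.** *Let $(K,\sigma,\delta,\tau)$ be a network with $K\ge n^{0.191}$, $\delta\ge\epsilon^{2.5}$, $\chi(\sigma)\le n^{-0.045}$ and $\tau\le n^{-0.2}K$. Then there is a network $(K',\sigma',\delta',\tau')$ with $\chi(\sigma')\le\epsilon^{-9}(\chi(\sigma)+n^{-0.05})$ which satisfies one of the following.*

*(A) $K'\ge K\Lambda^{-2B-1}$, $\delta'\ge e^{300}\delta$ and $\tau'\le\tau$.*

*(B) $K'\ge K\Lambda^{-B-1}$, $\delta'\ge\delta/3$ and $\tau'\le\Lambda^{-3B/4}\tau$.*

*Proof.* Take lanes of scale $K$ and cost at most $\tau$ based at the origin: a $+$ lane for $(X,Y)$, a $-$ lane for $(X',Y)$, and a $+$ lane for $(X,Y')$. Each is chosen as a function of its own two strings. Let $\pi_1,\pi_2$ be the leftmost geodesics between the points of the first two lanes in the rows $K/2$ and $3K/2$. Define $\pi_3$ from the third lane, using the rows $K/4$ and $7K/4$.

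Put $K_k=K\Lambda^{-k}$ and $D_k=\epsilon^{12}K_k$. Apply Lemma 5 to the probes of $Y$ and of $X$ for the scales $D_1,\dots,D_{2B}$. With probability $1-o(1)$ the lanes exist and the following two statements hold, with slack $\lambda^2\tau$:

- $\pi_1$ and $\pi_2$ pass all probes of $Y$ at all but a fraction $\epsilon^{40}$ of the rows;
- $\pi_1$ and $\pi_3$ pass all probes of $X$ at all but a fraction $\epsilon^{40}$ of the columns of $\pi_1$.

We condition on this event and on the absence of the negligible events. Then (4) and (5) apply to the three paths.

Let $t$ be a uniform row of $[K/2,3K/2)$. Let $J_k\supset I_k$ be the intervals containing $t$ in the regular partitions of mesh $K_k$ and $D_k$. The slope $\Delta_k=(\Delta_k',\Delta_k'')$ of $\Phi$ on $J_k$ is a bounded martingale, and $\Delta_0'\ge1.9\delta$. Put $v_k=E|\Delta_k|^2$. Let $V_k$ be the average of $|\Delta_{k+1}-\Delta_k|^2$ over $t\in J_k$, so that $EV_k=v_{k+1}-v_k$.

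By Markov's inequality, (4) and (6), the following hold for all $k\le2B$ with probability at least $1-\epsilon^8$.

(i) Fewer than a fraction $\theta/2$ of the rows of $I_k$, or of the corresponding columns, are stuck or fail a probe.

(ii) The slopes of the three paths across these rows or columns, and their reciprocals, have $\chi\le\epsilon^{-9}(\chi(\sigma)+n^{-0.05})$.

Whenever we apply Proposition 7 below, the new central slope lies between two of these slopes. By convexity, (ii) gives the required bound on $\chi(\sigma')$. The other conditions in (3) follow from (5) and the hypotheses. Let $C_1$ be a large constant.

**First case: $v_{B+1}>(C_1\delta)^2$.** The $v_k$ increase and lie in $[\epsilon^6,C]$. So some $k\in(B,2B]$ has $v_{k+1}\le(1+R^{-2560})v_k$.

Reweight the probability by $|\Delta_k|^2/v_k$. This density is at most $\epsilon^{-7}$, and $t$ remains uniform in $J_k$. Under the new measure, (i) and (ii) still hold with probability $1-o(1)$, and so does $V_k\le R^{-1280}|\Delta_k|^2$. Moreover $|\Delta_k|\ge C_1\delta/10$ with probability at least $0.99$.

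Apply Proposition 8 with $\delta_*=|\Delta_k|$. With positive probability, $I_k$ satisfies its conclusion together with all these conditions. If $|\Delta_k'|\ge|\Delta_k''|$, apply Proposition 7 to $\pi_1$ and $\pi_2$. Otherwise apply it to $\pi_1$ and $\pi_3$ with rows and columns exchanged, which is a symmetry of the model. In either case the two slopes differ by at least $|\Delta_k|/C$. For large $C_1$ we obtain (A).

**Second case: $v_{B+1}\le(C_1\delta)^2$.** Let $\mathcal E$ be the event that $\Delta_k'\ge\delta$ for all $k\le B$. Optional stopping and the Cauchy–Schwarz inequality give $1.9\delta\le\delta+C_1\delta\sqrt{P(\mathcal E)}$. So $P(\mathcal E)$ is bounded below.

Go through $k=1,\dots,B$, keeping a current network and a current slack. Initially these are the given network and $\lambda^2\tau$. Call step $k$ a *success* if

- $\Delta_k'\ge\delta$ and $V_k\le R^{-1280}\delta^2$;
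- Proposition 7 applies to $\pi_1,\pi_2$ on $I_k$, with the slopes given by Proposition 8 for $\delta_*=\delta$, and with the current probes and slack;
- $J_{k+1}$ lies in one of the intervals supplied by Proposition 7(b).

After a success we adopt the new network. The slack is multiplied by $\lambda^2\epsilon^{8500}\le\Lambda^{-0.8}$.

The expected number of steps with $V_k>R^{-1280}\delta^2$ is at most $C_1^2R^{1280}=o(B)$. Consider any other step with $\Delta_k'\ge\delta$. The current network is determined by the strings and $J_k$, and $t$ is uniform in $J_k$. So straightness and the third condition fail with probability $o(1)$.

By Proposition 7(b) and Markov's inequality, the probes of a network created at an earlier step fail on more than $\theta|I_k|/2$ rows with probability at most $2B\epsilon^{40}/\theta$. Together with (i) and (ii), this shows that the expected number of unsuccessful steps on $\mathcal E$ is $o(B)$.

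With positive probability there are therefore at least $0.95B$ successes. The last network satisfies (B). ∎

*Proof of Theorem 1.* Suppose that (1) fails. Start from the network of Lemma 4 and apply Proposition 9 $\nu$ times. We check that its hypotheses persist.

First, $\delta\ge3^{-\nu}\epsilon/2\ge\epsilon^{2.5}$. Since also $\delta\le C_0$, alternative (A) occurs at most $\nu/100$ times. Hence $K\ge n^{0.191}$ throughout. Next,
$$\chi(\sigma)\le\epsilon^{-10\nu}n^{-0.05}\le n^{-0.045}.$$
Finally, after $x\nu$ occurrences of (B) we have $\tau\le n^{0.55-0.6x}$ and $K\ge n^{0.98-0.8x}$. So $\tau\le n^{-0.2}K$.

At the end $x\ge0.99$, and thus $\tau\le n^{-0.04}$. This contradicts Lemma 6. So (1) holds for all large multiples $\lambda$ of $80$.

Given a small $\epsilon'>0$, take the least such $\lambda$ with $R^{-\lambda}\le\epsilon'$. Then $\ln n\le\lambda^C\le(\ln1/\epsilon')^{C'}$. Since $\chi$ is nondecreasing on $[1,\infty)$, the theorem follows. ∎

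*Proof of Theorem 2.* Let $C$ be the constant of Theorem 1, put $c=1/(2C)$, and let $\epsilon'=\exp(-(\ln N)^c)$. If $u=(i,j)\in[0,N]^2$ has $|i-j|\ge\epsilon'N$, then symmetry and convexity give
$$\chi(u)\ge N\chi(1+\epsilon')\ge Ne^{-\sqrt{\ln N}}.$$
The best path through $u$ thus has expected weight at most $\gamma_SN-Ne^{-\sqrt{\ln N}}$. On the other hand, $EL_{NN}\ge\gamma_SN-C\sqrt{N\ln N}$. By bounded differences, $u$ lies on an optimal path with probability at most $\exp(-N^{1-o(1)})$. We sum over $u$.

Dynamic programming over the lattice points of the band finds the best path inside it, with a bounded number of operations per point. ∎

## 7 Concluding remarks

We have shown that two random strings of equal length can almost always be aligned exactly with a saving larger than any power of $\ln N$. The algorithm gives no certificate of optimality: on an exceptional instance it may return a suboptimal alignment. Our exponent $c$ is very small, and we have not tried to optimize it.

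The proof stops short of a power law. Lemma 5 compares lanes which use disjoint parts of $X$, and for a network of opening $\delta$ this requires a range of scales polynomial in $1/\delta$. The opening is enlarged only by a constant factor over many such ranges. A bound $\chi(1+\epsilon)\ge\epsilon^C$ would give a truly subquadratic algorithm. The expected quadratic curvature would give time $N^{7/4+o(1)}$ by the proof of Theorem 2. We leave both questions open.
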